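# Quadratic Approximation Methods for Log-Determinant Programs: Tight Black-Box Complexity in High Dimension and a Bounded-Memory Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

BigQUIC estimates a sparse $p\times p$ inverse covariance matrix by solving regularized quadratic subproblems with approximate Hessians. Its convergence theory is asymptotic. We determine how many such subproblems are needed for a general convex regularizer, given bounds $mI\preceq X^*\preceq MI$ on the solution. Write $\kappa=M/m$, and let $\epsilon$ be the target error in symmetrized Kullback–Leibler divergence.

A modified iteration that stores dense matrices needs $O(\sqrt\kappa\log 2p)+\log_{1+q}\log(1/\epsilon)$ subproblems, where $q\in(0,1]$ sets the accuracy of the Hessians. It requires no nondegeneracy assumption.

The exponent $1/2$ can be approached in bounded memory. For each fixed $d$, a second method reaches the superlinear phase after $O(\kappa^{1/2+2/d}\log^2(2p\kappa))$ exactly solved subproblems. It stores only $O(d)$ subproblem solutions and vectors, at a polynomial cost in recomputation.

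Finally, let $\kappa\ge9$ and let $p$ exceed a fixed polynomial in $\kappa$ and $\log\log(1/\epsilon)$. Then every deterministic method that accesses the regularizer only through quadratic subproblems needs $\Omega(\sqrt\kappa\log p)+\log_2\log(1/\epsilon)$ of them in the worst case.

## 1 Introduction

Let $S$ be the sample covariance matrix of a $p$-variate Gaussian sample, and let $\lambda>0$. The $\ell_1$-regularized maximum likelihood estimate of the inverse covariance is

$$X^*=\arg\min_{X\succ0}\{-\log\det X+\psi(X)\},\qquad \psi(X)=\operatorname{tr}(SX)+\lambda\|X\|_1. \tag{1}$$

QUIC [5] and BigQUIC [6] reduce (1) to a sequence of *subproblems*

$$\arg\min_{X}\ \psi(X)-\langle L,X\rangle+\tfrac12\langle X,HX\rangle , \tag{2}$$

where $H$ is a positive definite operator on symmetric matrices. BigQUIC stores sparse matrices and recomputes columns of dense ones by conjugate gradients (CG), so its Hessian is inexact.

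Hsieh et al. [6] prove that BigQUIC converges. They also prove that it eventually has order $1+q$ when the Hessian error is bounded by a multiple of the $q$-th power of the optimality residual, provided $X^*$ is nondegenerate. They do not bound the time needed to reach this regime.

**Earlier work.** Local superlinear rates without nondegeneracy are known for proximal Newton methods [8, 16]. The global bounds we know of are of two kinds.

The first kind grows polynomially with the dimension. Damped proximal Newton takes $O(\Delta+\log\log(1/\epsilon))$ steps, where the initial objective gap $\Delta$ is typically of order $p$ or more [17]. In the smooth settings of [19, 2], path following reduces this to about $\sqrt p$ or $\sqrt\Delta$.

The second kind depends on $\kappa$. The bound for proximal gradient in [4] is of order at least $\kappa^2\log(1/\epsilon)$. Tuned Douglas–Rachford splitting [3] gives order $\kappa\log(1/\epsilon)$ once $-\log$ is extended quadratically outside $[m,M]$.

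**Contributions.** We prove three results.

1. With inexact Hessians, gradients and subproblem solutions, $O(\sqrt\kappa\log 2p)$ subproblems reach the region of order $1+q$ convergence (Theorem 1). Up to logarithms, this improves on $\min\{\kappa,\sqrt p\}$ whenever $1\ll\kappa\ll p$.
2. Every exponent above $1/2$ is attainable in the memory model of BigQUIC, with exact subproblem solutions and polynomial work per column (Theorem 2).
3. For deterministic methods that treat $\psi$ as a black box, Theorem 1 is optimal in high dimension. This includes the factor $\log p$ and the quadratic final order (Theorem 3).

**Sources of the techniques.** The curved step below is Peaceman–Rachford splitting [10], and a Euclidean relative of it was applied to (1) in [15]. Pereira and Goulart [12] identify a doubled splitting step with a Newton step when the metric matches the barrier Hessian, and analyze it locally. Our potential function and stopping test follow Permenter [13]. The bounded-memory method uses the proximal method of multipliers [14]. The lower bound is a resisting-oracle chain in the tradition of [11, 20], and relies on a lemma of Knill, Laflamme and Viola [7].

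## 2 Difficulties in bounding the number of subproblems

From now on $\psi$ is any closed proper convex function for which (1) has a solution. With $W^*=(X^*)^{-1}$, optimality reads $W^*\in\partial\psi(X^*)$. We rescale so that

$$R^{-1}I\preceq X^*\preceq RI,\qquad R=\sqrt\kappa . \tag{3}$$

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|_H^2=\langle A,HA\rangle$. An unmarked norm is the Frobenius norm, and $G\otimes G$ is the operator $A\mapsto GAG$. Error is measured by

$$V(Y)=\langle Y-X^*,\,W^*-Y^{-1}\rangle=\operatorname{tr}(YW^*)+\operatorname{tr}(Y^{-1}X^*)-2p .$$

This convex function of $Y\succ0$ is twice the sum of the two Kullback–Leibler divergences between the corresponding Gaussians.

There are two obstacles. The first is the choice of metric. On the set (3), the Hessian $Y^{-1}\otimes Y^{-1}$ ranges over a factor $\kappa^2$, which explains the bound $\kappa$ for a fixed metric. However, only secants from the current point to $X^*$ matter. In one variable the secant slope is $1/(yx^*)$, which is within a factor $R$ of $1/y$. This suggests using the *square root* of the Hessian, $Y^{-1/2}\otimes Y^{-1/2}$.

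The second obstacle is that a subproblem solution can be indefinite. A line search repairs this by shortening the whole step. A spectral correction avoids the shortening, but produces a dense matrix that a bounded-memory method cannot store.

## 3 Our proposed algorithms

**Definition 1.** For $Y\succ0$, let $Y+D^H(Y)$ be the solution of (2) with $L=Y^{-1}+HY$. A direction $D$ is *$\zeta$-accurate* if $\|D-D^H(Y)\|_H\le\zeta$. An operator $H$ is *$\delta$-close* to $H^\circ$ if $e^{-\delta}H^\circ\preceq H\preceq e^{\delta}H^\circ$.

For the $\ell_1$ penalty, $D^H(Y)$ is the approximate Newton direction of [6] with all variables free.

### 3.1 Curved steps with a square-root Hessian

The *curved step* from $Y$ along $D$ is the matrix $Y_+\succ0$ with

$$HY_+-Y_+^{-1}=H(Y+2D)-Y^{-1}. \tag{4}$$

It exists and is unique, because (4) is the optimality condition of a strongly convex problem. For Kronecker Hessians it is explicit. Indeed, for $\tau>0$ the solution $P\succ0$ of $GPG-\tau P^{-1}=B$ is

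$$P=\tfrac12\,G^{-1/2}\big(C+(C^2+4\tau I)^{1/2}\big)G^{-1/2},\qquad C=G^{-1/2}BG^{-1/2}. \tag{5}$$

---

**Algorithm 1.** Input: $R$, $q\in(0,1]$, $\epsilon\in(0,1/10]$.

1. Set $Y=I$ and $v=pR$.
2. *Global phase.* While $v>1/100$, run one epoch:
   - If $v>R$, set $G=Y^{-1/2}$ and $T=\lceil4R\rceil$. Otherwise set $G=Y^{-1}$ and $T=\lceil2v+4\rceil$.
   - Fix an $H$ that is $(\ln2)$-close to $G\otimes G$.
   - From $Y_0=Y$, take $T$ curved steps along $\frac15\sqrt{v/T}$-accurate directions.
   - Set $Y\leftarrow(Y_1+\dots+Y_T)/T$ and $v\leftarrow v/2$.
3. *Local phase.* Set $u=1/10$. While $u/10>\epsilon$:
   - Choose an $H$ that is $(u^{q/2}/10)$-close to $Y^{-1}\otimes Y^{-1}$, and a $(u^{(1+q)/2}/10)$-accurate direction $D$.
   - Set $Y\leftarrow Y+D$ and $u\leftarrow u^{1+q}$.

---

### 3.2 Working in bounded memory

The second method represents each dense matrix by a formula in a few stored subproblem solutions. Periodic resets keep the depth of these formulas bounded.

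Fix an integer $d\ge1$ and put

$$\rho=\tfrac12(4\kappa^2)^{-1/d},\qquad \tau=\rho/R,\qquad \gamma=(10^4p\kappa^4)^{-1}.$$

Let $\Pi_\gamma$ act on eigenvalues by

$$x\mapsto\tfrac12\Big(R^{-1}+R+\sqrt{(x-R^{-1})^2+\gamma^2}-\sqrt{(x-R)^2+\gamma^2}\Big).$$

This is a smoothed clipping to $[R^{-1},R]$. For $Y\succ0$ and $H=Y^{-1/2}\otimes Y^{-1/2}$, define

$$h_Y(X)=\frac\tau2\|X-Y\|_H^2+\min_{P\succ0}\Big\{-\log\det P+\frac1{2\tau}\|P-X+\tau I\|_H^2\Big\}. \tag{6}$$

Let $P_Y(X)$ be the minimizing $P$. It is given by (5) with $G=Y^{-1/2}$ and $B=G(X-\tau I)G$.

---

**Algorithm 2.** Input: $R$, $q$, $\epsilon$, $d$.

1. Set $X_0=I$. Run the following stage $\lceil\log_2(250p\kappa^2)\rceil$ times:
   - Define $Y_0=\Pi_\gamma(X_0)$.
   - For $i=1,\dots,d+1$, apply accelerated proximal gradient to $h_{Y_{i-1}}+\psi$ in the metric $H$ of (6). Store an iterate $X_i$ within $H$-distance $\gamma$ of the minimizer. Define $Y_i=\Pi_\gamma(P_{Y_{i-1}}(X_i))$.
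   - Set $X_0\leftarrow X_{d+1}$ and discard the other matrices.
2. Run the local phase of Algorithm 1 from $Y=X_0$.

---

The matrices $Y_i$ are never formed. Section 5.2 shows how to multiply them by vectors.

## 4 Convergence Analysis

**Theorem 1.** *Assume (3), and let $0<q\le1$ and $0<\epsilon\le1/10$. Algorithm 1 returns $Y\succ0$ with $V(Y)\le\epsilon$ after at most*

$$5\sqrt\kappa\,(\log_2p+10)+\big\lceil\log_{1+q}\log_{10}(1/\epsilon)\big\rceil$$

*subproblems.*

The tolerances translate into CG residuals. Suppose $\hat W$ is symmetric and $\|Y\hat W-I\|_2\le\beta\le1/2$. Then $(1-\beta)Y^{-1}\preceq\hat W\preceq(1+\beta)Y^{-1}$, so $\hat W\otimes\hat W$ is $3\beta$-close to the Hessian. By strong convexity of (2), a gradient error $E$ adds at most $\|E\|_{H^{-1}}$ to $\zeta$.

**Theorem 2.** *Under the same assumptions, fix $d\ge1$. Suppose that subproblems are solved exactly, and work in real arithmetic. Algorithm 2 returns $Y\succ0$ with $V(Y)\le\epsilon$ after*

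$$O\big(d\,\kappa^{1/2+2/d}\log^2(2p\kappa)\big)+\big\lceil\log_{1+q}\log_{10}(1/\epsilon)\big\rceil$$

*subproblems, each with a Hessian of the form $\hat G\otimes\hat G$. Apart from the workspace of the subproblem solver, it stores $d+O(1)$ subproblem solutions and $O(d)$ vectors of length $p$. Any column of $\hat G$ or $L$ can be produced with $(2p\kappa)^{O(d)}\log(1/\epsilon)$ products of a stored matrix and a vector.*

A *black-box method* knows $p$, $R$ and $\epsilon$, but not $\psi$. It adaptively chooses arbitrary pairs $(H,L)$ with $H\succ0$ and receives the exact solution of (2). It may also evaluate $\psi$ at no cost on the span of $I$ and the solutions received so far, which allows line searches. Its other computation is unrestricted.

**Theorem 3.** *There is an absolute constant $p_0$ with the following property. Let $\kappa\ge9$, $0<\epsilon\le1/10$, and*

$$p\ge\max\{p_0,\ \kappa^5,\ (\log_2\log_2(1/\epsilon))^{10}\}.$$

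*Suppose a deterministic black-box method returns $\hat X\succ0$ with $V(\hat X)\le\epsilon$ whenever (3) holds. Then on some instance satisfying (3) it solves at least*

$$\tfrac1{27}\sqrt\kappa\,\ln p+\log_2\log_2(1/\epsilon)-3$$

*subproblems. The instance has the form $\psi(X)=\operatorname{tr}X+\sum_j|\langle C_j,X\rangle-c_j|$.*

In this range, Theorems 1 and 3 show that the deterministic black-box complexity is

$$\Theta(\sqrt\kappa\log p)+\log_2\log_2(1/\epsilon).$$

## 5 Appendix

We start with an estimate that both algorithms use. It shows that the square-root Hessian controls the primal and the dual error together.

**Lemma 1.** *Assume (3). For $Y\succ0$ and $H=Y^{-1/2}\otimes Y^{-1/2}$,*

$$\|Y-X^*\|_H^2\le R\,V(Y),\qquad \|W^*-Y^{-1}\|_{H^{-1}}^2\le R\,V(Y).$$

*Proof.* Put $D=Y-X^*$ and $E=W^*-Y^{-1}$. Then $E=W^*DY^{-1}$ and $D=X^*EY$, so

$$V(Y)=\operatorname{tr}(W^*\,DY^{-1}D)=\operatorname{tr}(X^*\,EYE).$$

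Both $W^*$ and $X^*$ dominate $R^{-1}I$. Hence $\operatorname{tr}(DY^{-1}D)$ and $\operatorname{tr}(EYE)$ are at most $RV(Y)$. For symmetric $G$ and $A$, Cauchy–Schwarz gives $\operatorname{tr}(GAGA)\le\operatorname{tr}(AG^2A)$. Apply this to $(Y^{-1/2},D)$ and to $(Y^{1/2},E)$. ∎

We also use the following consequence of $t+t^{-1}-2=(t-1)^2/t$:

$$\sigma:=\|X-X^*\|_{W^*\otimes W^*}<1\quad\Longrightarrow\quad X\succ0,\quad V(X)\le\frac{\sigma^2}{1-\sigma}. \tag{7}$$

### 5.1 Proof of Theorem 1

#### 5.1.1 Background

For given $H$ and $Y$, put

$$a=H^{1/2}(Y-X^*),\qquad b=H^{-1/2}(W^*-Y^{-1}),\qquad r_H(Y)=\|a-b\|.$$

Since $\langle a,b\rangle=V(Y)$, we have

$$\|a\|^2+\|b\|^2=r_H(Y)^2+2V(Y),\qquad \|a+b\|^2=r_H(Y)^2+4V(Y). \tag{8}$$

**Lemma 2.** *Let $D$ be $\zeta$-accurate at $Y$, and let $Y_+$ be the curved step along $D$. Then*

$$\|Y+D-X^*\|_H\le r_H(Y)+\zeta,\qquad r_H(Y_+)^2+4V(Y_+)\le(r_H(Y)+2\zeta)^2 .$$

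*Proof.* Let $X=Y+D^H(Y)$ and $z=H^{1/2}D^H(Y)$. Optimality in (2) gives $U:=Y^{-1}-HD^H(Y)\in\partial\psi(X)$. Monotonicity of $\partial\psi$ gives $\langle X-X^*,U-W^*\rangle\ge0$, that is,

$$\langle a+z,\,b+z\rangle\le0. \tag{9}$$

The two factors in (9) differ by $a-b$. Therefore $\|a+z\|$ and $\|a+b+2z\|$ are both at most $r_H(Y)$. The first of these bounds proves the first claim.

Let $a_+,b_+$ correspond to $Y_+$. Equation (4) says that $a_++b_+=a+b+2H^{1/2}D$. This has norm at most $r_H(Y)+2\zeta$, and (8) gives the second claim. ∎

**Lemma 3.** *If $H$ is $\delta$-close to $H^\circ=Y^{-1}\otimes Y^{-1}$ and $V=V(Y)$, then*

$$r_H(Y)\le e^{\delta/2}V+2\sinh(\delta/2)\sqrt V .$$

*Proof.* Let $\Lambda=Y^{-1/2}X^*Y^{-1/2}$. For the metric $H^\circ$ we have $a=I-\Lambda$ and $b=\Lambda^{-1}-I$. Thus $b-a$ is positive semidefinite with trace $V$. It follows that $\|a-b\|\le V$, and by (8) that $\|a+b\|\le V+2\sqrt V$.

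Put $K=(H^\circ)^{-1/2}H(H^\circ)^{-1/2}$. Expanding squares shows that $r_H(Y)$ is the norm of

$$K^{1/2}a-K^{-1/2}b=\tfrac12(K^{1/2}-K^{-1/2})(a+b)+\tfrac12(K^{1/2}+K^{-1/2})(a-b).$$

This norm is at most $\sinh(\delta/2)(V+2\sqrt V)+\cosh(\delta/2)V$. ∎

#### 5.1.2 Global convergence

**Lemma 4.** *The inequality $V(Y)\le v$ holds initially and after every epoch.*

*Proof.* By (3), $V(I)\le p(R+R^{-1}-2)\le pR$.

Suppose $V(Y)\le v$ at the start of an epoch. If $v>R$, Lemma 1 gives $\|a\|^2+\|b\|^2\le2Rv$ in the metric $G\otimes G$. Otherwise, Lemma 3 with $\delta=0$ and (8) give $\|a\|^2+\|b\|^2\le v(v+2)$ in that metric. Passing to $H$ at most doubles this sum. In both cases, therefore, $r_H(Y)^2\le Tv$.

Define $\Phi_t^2=r_H(Y_t)^2+4\sum_{s=1}^tV(Y_s)$. Lemma 2 implies $\Phi_{t+1}\le\Phi_t+2\zeta$, where $\zeta=\frac15\sqrt{v/T}$. Hence $\Phi_T\le\frac75\sqrt{Tv}$. By convexity, the average of $Y_1,\dots,Y_T$ has error at most $\Phi_T^2/(4T)\le0.49\,v$. ∎

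#### 5.1.3 Local convergence

**Lemma 5.** *Let $u\le1/10$ and $V(Y)\le u/10$. A step of the local phase gives $Y+D\succ0$ and $V(Y+D)\le u^{1+q}/10$.*

*Proof.* Put $w=u^{(1+q)/2}$, so that $u\le w\le0.317$. We have $\delta=u^{q/2}/10\le0.1$. Hence $e^{\delta/2}\le1.052$ and $2\sinh(\delta/2)\le1.001\,\delta$. Lemmas 2 and 3 give

$$\|Y+D-X^*\|_H\le(0.1052+0.0317+0.1)\,w\le0.237\,w .$$

Every eigenvalue $t$ of $YW^*$ satisfies $t+t^{-1}\le2.01$, so $W^*\preceq1.106\,Y^{-1}$. Thus (7) applies with $\sigma\le1.106\cdot1.052\cdot0.237\,w\le0.28\,w<0.09$. It yields $V(Y+D)\le w^2/10$. ∎

It remains to count subproblems.

There are $\lceil\log_2p\rceil$ epochs with $v>R$, each of length at most $5R$. The other epochs number at most $\log_2(100R)+1\le8R$. Each has length at most $2v+5$, and their values of $v$ sum to at most $2R$. Their total length is therefore at most $44R$. So the global phase uses at most $5R(\log_2p+10)$ subproblems, and it ends with $V(Y)\le1/100$.

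By Lemma 5, $k$ local steps give $V(Y)\le\frac1{10}10^{-(1+q)^k}$. This proves Theorem 1. ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 One regularized problem

Let $H=Y^{-1/2}\otimes Y^{-1/2}$. The second term of (6) is a shifted Moreau envelope. So, in the $H$-norm, $P_Y$ is nonexpansive, and $h_Y$ is $\tau$-strongly convex with a $(2/\tau)$-Lipschitz gradient. Since $HI=Y^{-1}$, optimality of $P=P_Y(X)$ gives

$$X=P-\tau H^{-1}(P^{-1}-Y^{-1}),\qquad \nabla h_Y(X)=\tau H(X-Y)-P^{-1}. \tag{10}$$

**Lemma 6.** *Let $\tilde X$ minimize $h_Y+\psi$, and let $\tilde P=P_Y(\tilde X)$. Then*

$$V(\tilde P)\le\rho V(Y),\qquad \|\tilde X-X^*\|_H^2\le2RV(Y).$$

*Proof.* Write $\tilde W=\tilde P^{-1}$. By (10), $\tilde W-\tau H(\tilde X-Y)\in\partial\psi(\tilde X)$. Monotonicity and the first identity in (10) give

$$V(\tilde P)+\tau\langle\tilde X-X^*,H(\tilde X-Y)\rangle+\tau\langle\tilde W-W^*,H^{-1}(\tilde W-Y^{-1})\rangle\le0 .$$

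Apply $\langle x,x-y\rangle\ge\frac12\|x\|^2-\frac12\|y\|^2$ to both inner products, and then use Lemma 1. The result is

$$V(\tilde P)+\tfrac\tau2\|\tilde X-X^*\|_H^2\le\tau RV(Y).$$

Both claims follow, since $\tau R=\rho$. ∎

#### 5.2.2 One stage

Let $\mathcal B=\{Y:R^{-1}I\preceq Y\preceq RI\}$. The hard clipping $\Pi_0$ is the Frobenius projection onto $\mathcal B$. We need three facts.

- The map $\Pi_\gamma$ takes values in $\mathcal B$, and $\|\Pi_\gamma(X)-\Pi_0(X)\|\le\gamma\sqrt p/2$.
- On $\mathcal B$ we have $V(Y)\le\kappa\|Y-X^*\|^2$, by the identity in the proof of Lemma 1. Also, $V$ is $\sqrt pR^3$-Lipschitz on $\mathcal B$, because $\nabla V(Y)=W^*-Y^{-1}X^*Y^{-1}$.
- For $P\succ0$ we have $V(\Pi_0(P))\le V(P)$. Indeed, in an eigenbasis of $P$ with eigenvalues $y_i$, we have $V(P)=\sum_i(y_iW^*_{ii}+X^*_{ii}/y_i-2)$. Each term is convex in $y_i$, with minimizer $(X^*_{ii}/W^*_{ii})^{1/2}\in[R^{-1},R]$.

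**Lemma 7.** *Let $\eta=2p\kappa^2\gamma=1/(5000\kappa^2)$. In each stage,*

$$\|X_{d+1}-X^*\|^2\le\tfrac12\|X_0-X^*\|^2+9\kappa\eta .$$

*Proof.* The first two facts give $V(Y_0)\le\kappa\|X_0-X^*\|^2+\eta$.

For $Y\in\mathcal B$ we have $\|\cdot\|^2\le R\|\cdot\|_H^2$. Let $\tilde P$ belong to the problem defined by $Y_{i-1}$. Nonexpansiveness gives

$$\|Y_i-\Pi_0(\tilde P)\|\le(\sqrt R+\sqrt p/2)\gamma .$$

The three facts and Lemma 6 then yield $V(Y_i)\le\rho V(Y_{i-1})+\eta$. Since $\rho\le1/2$,

$$V(Y_d)\le\rho^d\kappa\|X_0-X^*\|^2+2\eta .$$

The second bound of Lemma 6 gives

$$\|X_{d+1}-X^*\|^2\le R\,(4RV(Y_d)+2\gamma^2)\le4\kappa V(Y_d)+\eta .$$

The claim follows from $4\kappa^2\rho^d\le1/2$. ∎

Initially $\|I-X^*\|^2\le p\kappa$. After the last stage, therefore,

$$\kappa\|X_0-X^*\|^2\le\tfrac1{250}+18\kappa^2\eta=0.0076 .$$

Every $X$ within distance $10^{-3}/R$ of this $X_0$ has $\sigma\le1/11$ in (7), and so $V(X)\le1/100$. Lemma 5 applies from any such point.

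#### 5.2.3 Counting subproblems

We use [1, Theorem 10.42]. Let $F=h+\psi$ have minimizer $\tilde x$, where $h$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient. Accelerated proximal gradient with constant momentum satisfies

$$F(x_k)-F(\tilde x)\le(1-\sqrt{\mu/\ell})^k\big(F(x_0)-F(\tilde x)+\tfrac\mu2\|x_0-\tilde x\|^2\big).$$

Let $x_0$ be one proximal gradient step from $0$, so that $F(x_0)-F(\tilde x)\le\frac\ell2\|\tilde x\|^2$. Taking $\mu=\tau$ and $\ell=2/\tau$ in the $H$-norm, we obtain

$$\|x_k-\tilde X\|_H^2\le4\tau^{-2}(1-\tau/\sqrt2)^k\|\tilde X\|_H^2. \tag{11}$$

By Lemma 6, $\|\tilde X\|_H\le(2p\kappa)^{O(1)}$. So a predetermined number $O(\tau^{-1}\log(2p\kappa))$ of steps reaches accuracy $\gamma$. Here $\tau^{-1}\le8\kappa^{1/2+2/d}$.

Each step is one subproblem (2), with Hessian $\frac2\tau H$ and $L=\frac2\tau H\bar x-\nabla h_Y(\bar x)$. The point $\bar x$ is a linear combination of the last two subproblem solutions. There are $O(d\log(2p\kappa))$ regularized problems, which gives the stated count.

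#### 5.2.4 Memory and recomputation

We store only $X_0,\dots,X_{d+1}$ and the latest inner iterates. By (5), (10) and the definition of $\Pi_\gamma$, the data of each subproblem are expressions of depth $O(d)$ in these matrices. The expressions use sums, symmetric products, and powers $A^\alpha$ with $A\succ0$ and $|\alpha|\le1$.

By (11), all stored matrices have norm $(2p\kappa)^{O(1)}$. The same bound holds for $1/\gamma$ and $1/\tau$. Hence every $A$ above has its spectrum in $[1/\Gamma,\Gamma]$ for some $\Gamma=(2p\kappa)^{O(1)}$.

Replace each power by a truncation of the series

$$A^\alpha=(2\Gamma)^\alpha\sum_{k\ge0}\binom\alpha k\Big(\frac A{2\Gamma}-I\Big)^k .$$

Since $|\binom\alpha k|\le1$, degree $O(\Gamma^2(n+\log\Gamma))$ gives error at most $2^{-n}$ on $[1/(2\Gamma),2\Gamma]$. The resulting matrices are symmetric. Horner's rule applies a polynomial to a vector using $O(1)$ work vectors. Recursing through the expression therefore produces a column with $O(d)$ work vectors and $(2p\kappa n)^{O(d)}$ products with stored matrices.

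It remains to choose $n$. On the spectral interval above, matrix powers are $\Gamma^{O(1)}$-Lipschitz in the Frobenius norm. By strong convexity, the solutions of two subproblems satisfy

$$\|X'-X\|\le\|(H')^{-1}\|_{\rm op}\big(\|L'-L\|+\|H'-H\|_{\rm op}\|X\|\big).$$

So, while the computed run stays within $(2p\kappa)^{-O(d)}$ of the exact run, one step turns a discrepancy $e$ into at most $(2p\kappa)^{O(d)}(e+2^{-n})$. There are polynomially many steps. A polynomial value of $n$ therefore keeps the discrepancy in this range throughout, and below $10^{-3}/R$ at the end.

In the local phase, $Y$ is itself a stored solution with spectrum in $[1/(2R),2R]$. The same series with $\alpha=-1$ meets the Hessian and gradient tolerances at degree $(2p\kappa)^{O(1)}\log(1/\epsilon)$. This proves Theorem 2. ∎

### 5.3 Proof of Theorem 3

We build a chain of hidden blocks in which each subproblem reveals at most one block. The following lemma, due to [7] (see also [9]), supplies the hiding places. We include the proof of the real case.

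**Lemma 8.** *Let $M_1,\dots,M_K$ be symmetric. Every subspace of dimension at least $k(K+1)^2$ contains a $k$-dimensional subspace on which each $M_i$ compresses to a multiple of the identity.*

*Proof.* Let $s=(k-1)(K+1)+1$. Choose unit vectors $e_1,\dots,e_s$ in turn, each orthogonal to all earlier $e_j$ and $M_ie_j$. This imposes at most $(k-1)(K+1)^2$ linear conditions at each step.

Tverberg's theorem [18] states that $(k-1)(K+1)+1$ points of $\mathbb R^K$ can be partitioned into $k$ classes whose convex hulls have a common point. Apply it to the points $(e_j^TM_ie_j)_{i\le K}$. For each class, let $\pi_j$ be convex weights representing the common point, and form $\sum_j\sqrt{\pi_j}\,e_j$. These $k$ vectors are orthonormal and span the required subspace. ∎

#### 5.3.1 The instances

Put $\omega=R+R^{-1}-2$. Since $R\ge3$, we have $\omega\ge4R/9\ge4/3$. Define

$$\ell=\lceil2\omega+6\rceil,\quad N_1=\Big\lceil\frac{\omega}{12}\ln p\Big\rceil,\quad N_2=\lfloor\log_2\log_8(8/\epsilon)\rfloor,\quad N=N_1+N_2 .$$

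Block $j$ has a multiplicity $n_j$ and an amplitude $\omega_j$:

- For $j\le N_1$, set $\omega_j=\omega$. Set $n_{N_1}=1$ and, going backwards, $n_j=\lceil(1+6/\omega)n_{j+1}\rceil$.
- For $1\le i\le N_2$, set $n_{N_1+i}=1$ and $\omega_{N_1+i}=8^{1-2^i}$.

These choices give

$$n_{j+1}\,\omega_{j+1}(\omega_{j+1}+4)\le n_j\,\omega_j^2\,\frac{\omega_j+4}{\omega_j+6}\qquad(j<N). \tag{12}$$

For $j<N_1$, this follows from the definition of $n_j$. For $j\ge N_1$, we have $\omega_{j+1}\le\min\{1,\omega_j^2/8\}$. The left side is then at most $\frac58\omega_j^2$, and the right side is at least $\frac23\omega_j^2$.

Let $t_j\in(1,R]$ solve $t_j+t_j^{-1}-2=\omega_j$. Block $j$ consists of orthogonal projectors $P_j^+,P_j^-,P_j^0$ of ranks $n_j,n_j,\ell n_j$. The ranges of all $3N$ projectors are mutually orthogonal. Define the traceless matrices

$$A_j=\frac{t_j-t_j^{-1}}2\,(P_j^+-P_j^-),\qquad B_j=\frac{\omega_j}2\Big(P_j^++P_j^--\frac2\ell P_j^0\Big).$$

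Set $B_0=A_{N+1}=0$ and $C_j=A_j-B_{j-1}$. Let $c_1=\frac12n_1\omega(\omega+4)$, and let $c_j=0$ for $j>1$. The instance is

$$\psi(X)=\operatorname{tr}X+\sum_{j=1}^{N+1}|\langle C_j,X\rangle-c_j| .$$

**Lemma 9.** *The solution $X^*$ has eigenvalues $t_j$, $t_j^{-1}$ and $\ell/(\ell-\omega_j)$ on the ranges of $P_j^+$, $P_j^-$ and $P_j^0$, respectively. It is the identity on their orthogonal complement. In particular, (3) holds.*

*Proof.* Let $X$ be the matrix described. Checking each eigenspace gives

$$X^{-1}=I-\sum_jA_j+\sum_jB_j=I-\sum_jC_j .$$

Using $\ell-\omega_j\ge\omega_j+6$, we also have

$$\langle A_j,X\rangle=\frac{n_j}2\omega_j(\omega_j+4),\qquad \langle B_j,X\rangle=\frac{n_j}2\omega_j^2\Big(1-\frac2{\ell-\omega_j}\Big)\ge\frac{n_j}2\omega_j^2\,\frac{\omega_j+4}{\omega_j+6}.$$

Together with (12), this shows $\langle C_j,X\rangle\le c_j$ for every $j$. So $-C_j$ is a subgradient of the $j$-th absolute value at $X$. Therefore $X^{-1}\in\partial\psi(X)$, and $X=X^*$. Finally, $1\le\ell/(\ell-\omega_j)\le2\le R$. ∎

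#### 5.3.2 The adversary

Suppose the method never solves more than $N-1$ subproblems on these instances. By padding, assume it solves exactly $N-1$. We choose block $t$ after seeing the $t$-th query $(H,L)$. Let $X^{(s)}$ denote the answer to query $s$.

Apply Lemma 8, inside the orthogonal complement of the earlier blocks, to the matrices

$$H^{-1}(L-I)\quad\text{and}\quad X^{(s)},\ H^{-1}A_s,\ H^{-1}B_s\quad(s<t). \tag{13}$$

This gives a subspace $E_t$ of dimension $(\ell+2)n_t$. Every traceless symmetric matrix supported on $E_t$ is orthogonal to all the matrices in (13).

Split $E_t$ orthogonally into a part $F$ of dimension $2n_t$ and the range of $P_t^0$. This determines $B_t$. In an orthonormal basis of $F$, take

$$P_t^+-P_t^-=\begin{pmatrix}\cos\theta\,I&\sin\theta\,I\\ \sin\theta\,I&-\cos\theta\,I\end{pmatrix}.$$

The quantity $\langle B_t,H^{-1}A_t\rangle$ is linear in $(\cos\theta,\sin\theta)$. We choose $\theta$ to make it zero.

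Let $\psi_t$ consist of the trace term and the first $t$ absolute values. We answer the query with the solution $X^{(t)}$ of (2) for $\psi_t$. By its optimality condition, $X^{(t)}$ lies in the span of $H^{-1}(L-I)$, the $H^{-1}A_s$ with $s\le t$, and the $H^{-1}B_s$ with $s<t$. Hence $\langle B_t,X^{(t)}\rangle=0$.

After the method returns $\hat X$, we choose block $N$ by applying Lemma 8 to $\hat X,X^{(1)},\dots,X^{(N-1)}$.

*The answers are consistent.* For $j>t$, both $A_j$ and $B_{j-1}$ are orthogonal to $I,X^{(1)},\dots,X^{(t)}$. So $\psi=\psi_t$ on the span of these matrices, while $\psi\ge\psi_t$ everywhere. Thus $X^{(t)}$ also solves (2) for $\psi$, and the free evaluations are consistent. Before the first query, $\psi(sI)=sp+c_1$ does not depend on the blocks.

*The output is inaccurate.* Work in an eigenbasis of $X^*$ adapted to the blocks, with eigenvalues $x_i$. Since $(\hat X^{-1})_{ii}\ge1/\hat X_{ii}$,

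$$V(\hat X)\ge\sum_i\big(\hat X_{ii}/x_i+x_i/\hat X_{ii}-2\big),$$

and each term is nonnegative. On block $N$, the diagonal entries of $\hat X$ share a value $s>0$. Keeping one index from $P_N^+$ and one from $P_N^-$ gives

$$V(\hat X)\ge(s+s^{-1})(t_N+t_N^{-1})-4\ge2\omega_N\ge2\epsilon .$$

*The dimension suffices.* Each list contains fewer than $3N$ matrices, and each block has dimension at most $(\ell+2)n_1$. It is therefore enough that $p\ge10N^2(\ell+2)n_1$.

For $j<N_1$ we have $n_j+\omega/6\le(1+6/\omega)(n_{j+1}+\omega/6)$. Hence

$$n_1\le(1+\omega/6)\,e^{6(N_1-1)/\omega}\le(R/2)\sqrt p .$$

Also $\ell+2\le5R$. The requirement reduces to $25\kappa N^2\le\sqrt p$.

The hypotheses give $R\le p^{1/10}$ and $N_2\le\log_2\log_2(1/\epsilon)\le p^{1/10}$. So $25\kappa N^2\le25p^{2/5}(1+\ln p)^2$, which is at most $\sqrt p$ for $p\ge p_0$.

We have reached a contradiction, so some instance needs $N$ subproblems. Finally, $N_1\ge\frac1{27}R\ln p$ and $N_2\ge\log_2\log_2(1/\epsilon)-3$. ∎

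### 5.4 Other Difficulties

**Unknown spectral bounds.** For the $\ell_1$ penalty, Algorithm 1 can be run without knowing $m$ and $M$, at the cost of a logarithmic factor.

Take $H=Y^{-1}\otimes Y^{-1}$ and $\nu=\|D^H(Y)\|_H$, computed exactly. From (9), (8) and Lemma 3 we get $V+\nu^2\le\nu\sqrt{V^2+4V}$. Squaring gives $|V-\nu^2|\le\nu V$, a version of the bounds in [13]. Thus the test $\nu\le1/11$ certifies $V\le1/100$. The test succeeds whenever $V\le1/132$, which one extra epoch guarantees.

Let $\kappa_0$ be the true condition number of $X^*$. Optimality gives $W^*_{11}=S_{11}+\lambda=:w$, so $1/w$ lies between the extreme eigenvalues of $X^*$. For $j=0,1,\dots$ and $|i|\le j$, try the bounds $m=2^{i-j}/w$ and $M=2^{i+j}/w$, and apply the test. One of these pairs is valid once $2^j\ge\sqrt{2\kappa_0}$. The local phase is therefore reached after $O(\sqrt{\kappa_0}\log(2\kappa_0)\log(2p))$ subproblems.

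**Scope.** The global bounds concern our modified iterations, and not BigQUIC with its Armijo rule and changing free set. A fixed free set containing the support of $X^*$ is allowed, since its indicator function can be added to $\psi$.

The memory in Theorem 2 is proportional to the number of nonzeros in the stored subproblem solutions. We prove no a priori bound on that number.

Theorem 3 concerns an unknown regularizer. It does not exclude faster methods that exploit the explicit form of the $\ell_1$ penalty.

### 5.5 Time Analysis

With Kronecker Hessians, a step of Algorithm 1 costs one subproblem and a constant number of dense matrix operations, including the eigendecomposition in (5). The global phase uses only $O(\log(2p\kappa))$ distinct Hessians. When the subproblems are linear systems, as in covariance selection with a prescribed graph, one factorization serves a whole epoch.

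For the $\ell_1$ penalty, each subproblem is a lasso problem. Our results bound how many of these are solved, and do not imply a smaller total operation count than that of first-order methods. The recomputation cost of Algorithm 2 has a degree that grows with $d$, so Theorem 2 is a complexity result and not a practical implementation.
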